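# Existence of Smoothed Estimators for High Dimensional Logistic Regression: A Sharp Threshold in the Number of Splits

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic case-control studies have been analyzed by splitting and smoothing, which averages logistic maximum likelihood estimates over many random subsamples. The average is undefined as soon as one subsample is linearly separable. We ask how many splits a data set can bear. With Gaussian predictors and $m$ observations, a single fit is known to exist up to about $hm$ predictors, where $h$ is the constant of Candès and Sur. We prove that $B$ fits on overlapping subsamples exist together up to $hm-\{\sigma+o(1)\}\sqrt{2m\log B}$ predictors whenever $B\to\infty$ subexponentially. The constant $\sigma$ is given by a one-dimensional variational formula. The guarantee holds for every sure screening procedure and is exact under consistent selection. For fixed $B$ we find the limiting probability of existence. The proof also gives a joint central limit theorem for the phase transitions of several convex cones cut by the same random subspace.

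**Keywords:** Conic Integral Geometry; Logistic Regression; Phase Transition; Sample Splitting; SSGLM.

## 1. Introduction

In their analysis of the Boston Lung Cancer Study, Fei and Li (2019) related the disease status of 1,459 subjects to 13,663 predictors. Their estimator, SSGLM, selects variables on one part of the sample. On the other part, it fits an unpenalized logistic regression for each predictor, adjusting for the selected variables. The results were averaged over 1,000 random splits, so the final estimate rests on more than thirteen million maximum likelihood fits.

Each of these fits has to exist. If a hyperplane separates the cases from the controls in one subsample, that likelihood has no maximizer. Separation is eventually unavoidable with half-samples, since some half-sample consists of one class only. Yet the theory of Fei and Li lets the number of splits $B$ grow without restriction, and its first version allows the selected set to have size proportional to $n$. This raises the question of which combinations of model size and $B$ are feasible.

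The answer for one fit is well understood. Cover (1965) computed the probability of separation for random labels. Candès and Sur (2020) located the phase transition under a Gaussian logistic model, using the conic geometry of Amelunxen et al. (2014), and Chardon et al. (2024) gave finite-sample bounds. Goldstein et al. (2017) showed that the transition of a single cone has a Gaussian profile. For overlapping subsamples, Bellec and Koriyama (2024) found the limiting correlation between two fitted coefficient vectors strictly inside the region of existence. To our knowledge, the joint behavior of the separation events has not been determined. The kinematic formula behind the single-fit results treats one convex cone at a time, whereas failure on some split concerns a union of cones.

We determine this joint behavior in the critical window and for every subexponential $B$. Each added predictor cuts the cone of every subsample with a hyperplane. We show that the cuts produce martingales, and we compute their covariations. The resulting dependence is weaker than the overlap of the subsamples suggests. Under the global null, two random half-samples share half their observations, but the largest model sizes they can fit have limiting correlation $0.137$. The threshold in $B$ also differs from the one given by a union bound over the single-fit probabilities.

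Section 2 reduces existence to a problem about cones. Section 3 treats a fixed number of splits, Section 4 a growing number, and Section 5 general cones. Section 6 evaluates the constants and Section 7 concludes. Proofs are in the Appendix.

## 2. Method

### 2.1 Notation

Let $(Y_i,\mathbf x_i)$, $i\in[n]$, be independent copies of $(Y,\mathbf x)$, where

$$
\mathbf x\sim N_p(0,\Sigma),\qquad \operatorname{logit}P(Y=1\mid \mathbf x)=\beta_0+\mathbf x^T\beta. \tag{1}
$$

Let $S_0\subset[p]$ be a nonrandom set of size $s_0\ge1$ containing the support of $\beta$. Put $\gamma^2=\beta^T\Sigma\beta$ and $U=\mathbf x^T\beta/\gamma$. If $\gamma=0$, take $U$ to be any standardized predictor in $S_0$. Write $y=2Y-1$ and $a=y(1,U)^T$.

With $\xi\sim N(0,1)$ independent of $a$, the Candès–Sur constant is

$$
h=\min_{t\in\mathbb R^2}E(\xi-t^Ta)_+^2\in(0,1/2].
$$

The objective is strictly convex and coercive. Denote its minimizer by $t_*$ and put $V=t_*^Ta$. For standard normals $\xi,\xi'$ with correlation $\rho$, independent of $V$, define

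$$
\Gamma(\rho)=\operatorname{Cov}\{(\xi-V)_+^2,\ (\xi'-V)_+^2\}.
$$

For a polyhedral cone $K\subset\mathbb R^n$, let $\Pi_K$ be the projection onto $K$. Its statistical dimension is $\delta(K)=E\|\Pi_Kz\|^2$, where $z\sim N(0,I_n)$. Given independent $N(0,I_n)$ vectors $g_1,g_2,\dots$, set

$$
K^{(k)}=K\cap g_1^\perp\cap\dots\cap g_k^\perp,\qquad T(K)=\min\{k\ge0:K^{(k)}=\{0\}\}.
$$

### 2.2 The SSGLM estimator and its critical dimension

Let $I_1,\dots,I_B$ be independent uniform $m$-subsets of $[n]$, independent of the data. The observations outside $I_b$ are used to select a set $S^b$. The *one-time estimator* uses the observations in $I_b$ to fit a logistic regression with intercept on $S^b$, and one on $S^b\cup\{j\}$ for each $j$. The *SSGLM estimator* averages the $B$ one-time estimators. We say that either estimator *exists* if all the likelihoods it uses have finite maximizers.

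Consider one split $I$ with a selected set $S\supseteq S_0$ of size $s$. The vectors $y_i(1,\mathbf x_{iS})$, $i\in I$, are almost surely in general linear position. Hence the origin is either interior to their convex hull, in which case the fit exists, or outside it, in which case the data are strictly separated (Albert and Anderson, 1984).

Gram–Schmidt orthogonalization of the Gaussian predictors transforms these vectors into $(a_i,g_{1i},\dots,g_{s-1,i})$, where the $g_{ki}$ are independent standard normals, independent of the $a_i$. Therefore

$$
\text{the fit on }S\text{ exists}\iff T(K_I)\ge s, \tag{2}
$$

where

$$
K_I=\Big\{\lambda\in\mathbb R^n:\ \lambda\ge0,\ \ \lambda_i=0\text{ for }i\notin I,\ \ \sum_i\lambda_ia_i=0\Big\}.
$$

The columns $g_1,\dots,g_{s_0-1}$ are functions of $\mathcal D_0=(Y_i,\mathbf x_{iS_0})_{i\le n}$, and we call them *shared*. We call the later columns *private*. Only their entries in $I$ matter, and these remain independent standard normals given $\mathcal D_0$, $I$ and the selection sample.

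A *draw* is a uniform $m$-subset $I$ together with an independent sequence of private columns $g_k$, $k\ge s_0$. Averaging over one draw, define

$$
\pi_n(s)=P\{T(K_I)<s\mid\mathcal D_0\}.
$$

In particular, $\pi_n(s_0)$ is the fraction of all $\binom nm$ subsamples that are separable using $S_0$.

## 3. Theoretical results

### 3.1 One-time estimator

We use the following assumptions.

**(A1).** Model (1) holds with $\Sigma$ nonsingular and with $\beta_0,\gamma$ fixed, and $m/n\to q\in(0,1)$.

**(A2). Dimension:** $\log p=o\{\sqrt{n\log(2B)}\}$.

**(A3). Sure screening:** Each $S^b$ depends only on the observations outside $I_b$ and on randomness independent of the data. It satisfies $S^b\supseteq S_0$ and $|S^b|=s$, where $s_0/s\to\omega\in[0,1]$.

**Remark 1** The selection rule is otherwise arbitrary and may depend on $b$. The conclusions about existence are unchanged if $S^b\supseteq S_0$ fails with probability $o(1/B)$, because the rule can be modified on that event.

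Define

$$
\tau^2=\Gamma(1)-2h,\qquad 
\nu^2=\max_{0\le\rho\le1}\Big\{q\,\Gamma(\rho)-\frac{2h\rho^2}{\omega}\Big\},\qquad 
\sigma^2=\tau^2-\nu^2, \tag{3}
$$

with $\nu^2=q\Gamma(0)$ when $\omega=0$. We show in the Appendix that $\sigma^2\ge(1-q)\tau^2>0$.

**Theorem 2** *Assume (A1)–(A3) with $B=1$. If $(hm-s)/\sqrt m\to x\in\mathbb R$, the one-time estimator exists with probability tending to $\Phi(x/\tau)$.*

This baseline is close to what one obtains by combining Candès and Sur (2020) with Goldstein et al. (2017). The new ingredient in what follows is the division of $\tau^2$ into a part $\nu^2$ common to all splits and a part $\sigma^2$ specific to each.

### 3.2 SSGLM estimator

Exact statements about several splits require a description of how their false positives are related.

**(B3). Unrelated false positives:** The sets $S^b\setminus S_0$ are chosen independently of the data, and the corresponding $B$ blocks of predictors are conditionally independent given $\mathbf x_{S_0}$.

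Consistent selection, $S^b=S_0$, is the case of empty blocks, with $\omega=1$. It includes subsample averaging of a prespecified logistic model.

**Theorem 3** *Assume (A1)–(A3) with $B$ fixed, and let $(hm-s)/\sqrt m\to x\in\mathbb R$. Then, with $Z\sim N(0,1)$,*

$$
\pi_n(s)\ \xrightarrow{d}\ \Phi\Big(\frac{\nu Z-x}{\sigma}\Big).
$$

*If (B3) also holds, then*

$$
P(\text{the SSGLM estimator exists})\ \to\ E\Big[\Phi\Big(\frac{x+\nu Z}{\sigma}\Big)^B\Big].
$$

## 4. The number of splits for SSGLM

When $B$ grows, the relevant quantity is the small fraction of separable splits in the observed data set. If $\nu>0$, this fraction is far below its expectation, which is dominated by rare data sets.

**Theorem 4** *Assume (A1) and (A3).*

*(i) If $x_n=(hm-s)/\sqrt m\to\infty$ and $x_n=o(\sqrt n)$, then*

$$
\log\pi_n(s)=-\{1+o_p(1)\}\frac{x_n^2}{2\sigma^2}.
$$

*(ii) Assume also (A2), $B\to\infty$ and $\log B=o(n)$, and suppose that*

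$$
\frac{hm-s}{\sqrt{2m\log B}}\to\kappa\in(0,\infty).
$$

*If $\kappa>\sigma$, the SSGLM estimator exists with probability tending to one. If $\kappa<\sigma$ and (B3) holds, it exists with probability tending to zero.*

Thus, under (B3), the number of splits at which the estimator breaks down is

$$
\exp\Big[\{1+o(1)\}\frac{(hm-s)^2}{2\sigma^2m}\Big].
$$

No procedure satisfying (A3) breaks down earlier on this scale.

For small models the threshold is exponential in $n$ and has an elementary form. Let $q_*$ be the accuracy of the Bayes classifier and $H$ the binary entropy in natural units. Put $b_*=H(q)-q_*H(q/q_*)$ if $q<q_*$, and $b_*=\infty$ if $q>q_*$.

**Proposition 5** *Assume (A1), (A3), $s\log p=o(n)$, $q\ne q_*$ and $n^{-1}\log B\to b<\infty$. The probability that the SSGLM estimator exists tends to one if $b<b_*$ and to zero if $b>b_*$.*

## 5. Extension to a fixed number of convex cones

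The argument applies beyond logistic regression. For nonzero polyhedral cones $K,K'\subset\mathbb R^n$, define

$$
\psi_{K,K'}(\rho)=\frac{E\langle\Pi_Kz,\Pi_{K'}z'\rangle}{\sqrt{\delta(K)\delta(K')}},
$$

where $z,z'$ are jointly Gaussian, each $N(0,I_n)$, with cross-covariance $\rho I_n$.

**Theorem 6** *Let $K_1,\dots,K_B\subset\mathbb R^n$ be polyhedral cones, with $B$ fixed. Suppose that $\delta(K_b)/n\to\alpha>0$ and $\psi_{K_b,K_{b'}}\to\psi_{bb'}$ pointwise for all $b,b'$. If all the cones are cut by the same vectors $g_1,g_2,\dots$, then*

$$
\Big(\frac{T(K_b)-\delta(K_b)}{\sqrt{\alpha n}}\Big)_{b\le B}\xrightarrow{d}N(0,\Xi),\qquad 
\Xi_{bb'}=\max_{|\rho|\le1}\Big\{4\int_0^\rho\psi_{bb'}(v)\,dv-2\rho^2\Big\}.
$$

The diagonal entry is the limit of $\operatorname{Var}(\|\Pi_{K_b}z\|^2)/\delta(K_b)-2$, in agreement with Goldstein et al. (2017). The joint limit and the off-diagonal entries extend their theorem, for polyhedral cones of proportional statistical dimension.

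## 6. Numerical example

Under the global null $\beta_0=\gamma=0$, we have $h=1/2$, $V=0$ and

$$
\Gamma(\rho)=\frac{\rho^2}{2}+\frac{3\rho\sqrt{1-\rho^2}+(1+2\rho^2)\arcsin\rho}{2\pi}.
$$

Hence $\tau^2=5/4-1=1/4$, which matches Cover's binomial law. The table evaluates (3).

| $q$ | $\omega$ | Maximizing $\rho$ | Correlation $\nu^2/\tau^2$ | $\sigma^2$ |
|---|---|---|---|---|
| 0.5 | 0 | 0 | 0 | 0.250 |
| 0.5 | 0.5 | 0.091 | 0.058 | 0.235 |
| 0.5 | 1 | 0.217 | 0.137 | 0.216 |
| 0.8 | 1 | 0.473 | 0.463 | 0.134 |

In the third row, a union bound would give $0.250$ in place of $0.216$. Treating the critical dimension as a sum over observations would give $0.125$. For $n=B=1000$, the leading terms of Theorem 4 put the limit at about 211 predictors, compared with 250 for a single split.

## 7. Conclusions

Smoothing over $B$ splits lowers the feasible model size by $\sigma\sqrt{2m\log B}$ to leading order. The constant depends on the signal, the split proportion and the share of predictors common to all splits.

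Our results assume Gaussian predictors. The existence guarantee covers all selection rules satisfying (A3), but the matching converse in Theorem 4 is proved only under (B3). We have not determined the threshold when $s$ and $\log B$ are both proportional to $n$. That range is closely related to the neighborliness problem for Gaussian polytopes (Donoho and Tanner, 2005).

## 8. Appendix

We prove the theorems first and then the four lemmas they use. Several devices are borrowed. The rotation in Lemma 7 is that of Maurey and Pisier. Approximating an optimizer by message passing follows Bayati and Montanari (2012), and our overlap equation is of the type found by Bellec and Koriyama (2024). Variances appear as integrals of squared overlaps in Chatterjee (2014). The stepwise expansion of a log-partition function is standard for directed polymers (Comets et al., 2003).

Throughout, $C,c$ denote positive constants and all cones are polyhedral. We use the following known facts. The first three are in Amelunxen et al. (2014, Sections 5–7), and the last follows from Gordon's (1985) comparison inequality.

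**(F1)** The Jacobian $J$ of $\Pi_K$ at $z$ is almost surely the orthogonal projection onto the span of the smallest face containing $\Pi_Kz$. Given that face, $\|\Pi_Kz\|^2$ is chi-square with $\operatorname{tr}J$ degrees of freedom. In particular, $E\operatorname{tr}J=\delta(K)$.

**(F2)** By the kinematic formula, $E\,\delta(K\cap g^\perp)=\delta(K)-1+v_0(K)$, where $v_0(K)=P(\Pi_Kz=0)$.

**(F3)** For $u>0$, $P\{|T(K)-\delta(K)|>u\}\le C\exp[-cu^2/\{\delta(K)+u\}]$.

**(F4)** If $G$ is an $n\times k$ standard Gaussian matrix and $\delta(K)\ge1$, then $E\min_{\|w\|=1}\|\Pi_KGw\|\ge\sqrt{\delta(K)-1}-\sqrt k$.

For any matrix $G$,

$$
\Pi_{K\cap\ker G^T}\,z=\Pi_K(z+Gw),\quad\text{where }w\text{ minimizes }\|\Pi_K(z+Gw)\|. \tag{4}
$$

Indeed, the minimum is the distance from $z$ to a polyhedral cone, so it is attained. The first-order condition is $G^T\Pi_K(z+Gw)=0$, and Moreau's decomposition gives (4).

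Gaussian interpolation gives $\psi_{K,K'}'(\rho)=E\operatorname{tr}(JJ')/\sqrt{\delta(K)\delta(K')}\in[0,1]$. Thus $\psi_{K,K'}$ is 1-Lipschitz. For any 1-Lipschitz $\psi:[-1,1]\to[-1,1]$ and $0\le t<1$, let $R_\psi(t)$ be the unique solution of

$$
R=\psi(tR).
$$

It is continuous on $[0,1)$. Set $R_\psi(t)=0$ for $t\ge1$. For $0<w\le1$,

$$
2\int_0^wR_\psi(t)^2\,dt=\max_{|\rho|\le1}\Big\{4\int_0^\rho\psi-\frac{2\rho^2}{w}\Big\}. \tag{5}
$$

To see this, note that for $w<1$ the objective is strictly concave with maximizer $wR_\psi(w)$. The right side therefore has derivative $2R_\psi(w)^2$. It tends to zero as $w\downarrow0$ and is continuous at $w=1$.

Finally, define

$$
\Delta(K,g)=\delta(K\cap g^\perp)-E_g\delta(K\cap g^\perp),\qquad \Delta_k(K)=\Delta(K^{(k-1)},g_k),
$$

$$
u_K=\frac{E\,\Pi_Kz}{\sqrt{\delta(K)}},\qquad \varphi(a)=E_\xi(\xi-t_*^Ta)_+^2,\qquad 
\psi_*(\rho)=\frac{E(\xi-V)_+(\xi'-V)_+}{h}=\frac{\Gamma'(\rho)}{4h}.
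$$

Note that $E\varphi(a)=h$ and $\operatorname{Var}\varphi(a)=\Gamma(0)$.

**Proof of Theorems 2 and 3.** By Lemma 10, $\psi_*$ is 1-Lipschitz. Since $\psi_*(1)=1$, we have $\psi_*(\rho)\ge\rho$, so $\Gamma(\rho)-2h\rho^2$ is maximized at $\rho=1$. It follows that $\nu^2\le q\tau^2$. Also $\tau^2>0$, because $\Gamma(0)\ge0$ and $\Gamma'(0)>0$. Since $\psi_*\ge0$, identity (5) gives

$$
\tau^2=\Gamma(0)+2h\int_0^1R_{\psi_*}^2,\qquad 
\nu^2=q\Gamma(0)+2h\int_0^\omega R_{q\psi_*}^2. \tag{6}
$$

Take any fixed number of independent draws. By Lemmas 9(i) and 10(ii),

$$
T(K_{I_b})-hm=\sum_{i\in I_b}\{\varphi(a_i)-h\}+\sum_{k\le n}\Delta_k(K_{I_b})+o_p(\sqrt n).
$$

Divide by $\sqrt m$. Since $|I_b\cap I_{b'}|/m\to q$, the first sums are jointly asymptotically normal, with variances $\Gamma(0)$ and covariances $q\Gamma(0)$.

Given the $a_i$ and the splits, the second sums form a vector martingale. Its increments have bounded exponential moments by Lemma 7. Private columns contribute no covariation between different draws, and there are $\omega hm+o(n)$ shared columns. Apply Lemmas 9(ii) and 10(iii) with $\alpha=qh$. The predictable variances and covariances, divided by $m$, converge to the integral terms in (6). The martingale central limit theorem, applied conditionally, now gives

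$$
\Big(\frac{T(K_{I_b})-hm}{\sqrt m}\Big)_b\xrightarrow{d}(\nu Z+\sigma Z_b)_b, \tag{7}
$$

with independent standard normals $Z,Z_1,Z_2,\dots$. The $r$th moment of $\pi_n(s)$ is the probability that $r$ independent draws all have $T<s$. So (7) gives the stated limit law of $\pi_n(s)$.

It remains to include the fits on $S\cup\{j\}$. Let $K=K_I^{(s-1)}$ be the cone of the fit on $S$, and let $L\ge6$ be an integer. Adding a predictor $j\notin S$ cuts $K$ by an independent Gaussian hyperplane. If $\delta(K)\ge L/3$, (F3) shows that this leaves only the origin with probability at most $Ce^{-cL}$. If $\delta(K)<L/3$, then $L$ further cuts leave only the origin with probability at least $1-Ce^{-cL}$. Hence

$$
\pi_n(s)\le P(\text{the one-time estimator does not exist}\mid\mathcal D_0)\le\pi_n(s+L)+Cpe^{-cL}. \tag{8}
$$

Take $L$ to be a large multiple of $\log p$, so that $L=o(\sqrt n)$. By (7), both bounds have expectation tending to $\Phi(-x/\tau)$. This proves Theorem 2.

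It also shows that, with probability tending to one, a one-time estimator exists whenever its fit on $S^b$ does. Under (B3), the fits on $S^1,\dots,S^B$ correspond to independent draws. Theorem 3 follows from (2) and (7). ∎

**Proof of Theorem 4.** (i) Condition on a sequence $(a_i)$ for which Lemma 10 holds. Generate $I$ by sampling $i_1,\dots,i_m$ without replacement. Let $\bar\varphi_l$ be the mean of $\varphi(a_i)$ over the indices available at step $l$. Then

$$
\sum_{i\in I}\varphi(a_i)-\frac mn\sum_{i\le n}\varphi(a_i)=\sum_{l=1}^m\frac{n-m}{n-l}\{\varphi(a_{i_l})-\bar\varphi_l\}.
$$

List these $m$ martingale differences, followed by $\Delta_1(K_I),\dots,\Delta_n(K_I)$, as $X_1,\dots,X_N$. Their partial sums satisfy $|M_j|\le Cn$. Each $X_j$ has a bounded conditional exponential moment. For the column steps this is Lemma 7(i). For the sampling steps it follows from Lemma 10(i), since at least $n-m$ indices are always available.

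Write $\langle\cdot\rangle$ for the average over a draw given $\mathcal D_0$. Fix $\vartheta\ne0$, put $\theta=\vartheta x_n/\sqrt m\to0$, and define

$$
\langle f\rangle_j=\frac{\langle fe^{\theta M_{j-1}}\rangle}{\langle e^{\theta M_{j-1}}\rangle}.
$$

Then $\log\langle e^{\theta M_N}\rangle=\sum_j\log\langle e^{\theta X_j}\rangle_j$. Let $\mathcal G_j$ be generated by the shared columns revealed before step $j$. The weights in $\langle\cdot\rangle_j$ depend only on $\mathcal G_j$ and on the earlier steps of the draw, so $E\langle e^{c|X_j|}\rangle_j\le C$.

The third derivative of the $j$th logarithm, at any point between $0$ and $\theta$ and with the weights held fixed, is bounded by $8\langle|X_j|^3e^{|\theta X_j|}\rangle_j\langle e^{|\theta X_j|}\rangle_j$. This has bounded expectation. Therefore

$$
\log\langle e^{\theta M_N}\rangle=\theta\sum_j\langle X_j\rangle_j+\frac{\theta^2}{2}\sum_j\big\{\langle X_j^2\rangle_j-\langle X_j\rangle_j^2\big\}+O_p(n|\theta|^3). \tag{9}
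$$

The term $\langle X_j\rangle_j$ is zero unless step $j$ reveals a shared column. At those steps it is a martingale difference of bounded variance. The first sum is thus $O_p(\sqrt n)$.

In the second sum, replace each term by its conditional expectation given $\mathcal G_j$, at a total cost of $O_p(\sqrt n)$. Then $\langle X_j^2\rangle_j$ becomes the weighted average of the conditional variance of one draw. At a shared step, $\langle X_j\rangle_j^2$ becomes the weighted average of the conditional covariance of two independent draws.

All weights are at most $e^{C|\theta|n}=e^{o(n)}$. The exceptional events in Lemmas 9 and 10 have probability at most $e^{-cn}$, so their expected weighted probabilities also tend to zero. The column steps therefore contribute

$$
2hm\Big(\int_0^1R_{\psi_*}^2-\int_0^\omega R_{q\psi_*}^2\Big)+o_p(n).
$$

By Lemma 10(i), applied to $\varphi$ and $\varphi^2$ on the available indices, the sampling steps contribute

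$$
\Gamma(0)\sum_{l\le m}\Big(\frac{n-m}{n-l}\Big)^2+o(n)=m(1-q)\Gamma(0)+o(n).
$$

By (6), the second sum in (9) is $m\sigma^2+o_p(n)$. Hence

$$
x_n^{-2}\log\langle e^{\theta M_N}\rangle\xrightarrow{p}\vartheta^2\sigma^2/2.
$$

Every subsequence has a further subsequence on which this holds almost surely for all rational $\vartheta$, and then for all $\vartheta$ by convexity. The Gärtner–Ellis theorem gives, for each $v>0$,

$$
x_n^{-2}\log P(M_N<-vx_n\sqrt m\mid\mathcal D_0)\xrightarrow{p}-\frac{v^2}{2\sigma^2}. \tag{10}
$$

By Lemmas 9(i) and 10(ii), $T(K_I)$ equals $(m/n)\sum_{i\le n}\varphi(a_i)+M_N$ plus a remainder. The first term is $\mathcal D_0$-measurable and, unconditionally, equals $hm+O_p(\sqrt n)$. By Markov's inequality, with probability tending to one, the conditional probability that the remainder exceeds $\epsilon x_n\sqrt m$ in absolute value is at most $e^{-c\epsilon x_n\sqrt m}$. This is negligible in (10) because $x_n=o(\sqrt n)$. Letting $\epsilon\downarrow0$ proves (i).

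(ii) Take $L$ to be a large multiple of $\log(pB)$, so that $L=o(\sqrt{n\log B})$. By (8), the conditional probability that the estimator does not exist is at most $B\pi_n(s+L)+o(1)$. By (i), $B\pi_n(s+L)=B^{1-\kappa^2/\sigma^2+o_p(1)}$, which tends to zero if $\kappa>\sigma$.

Under (B3), the conditional probability of existence is at most $\{1-\pi_n(s)\}^B$. This tends to zero if $\kappa<\sigma$. ∎

**Proof of Proposition 5.** The Bayes rule is affine in $\mathbf x_{S_0}$ and classifies $nq_*+o_p(n)$ observations correctly. Every subsample of those observations is separable. If $q<q_*$, Stirling's formula shows that such subsamples form a fraction $e^{-nb_*+o_p(n)}$ of all subsamples. This proves failure for $b>b_*$.

Conversely, if a fit fails, its subsample lies in the correctly classified set of an affine rule using at most $s+1$ predictors. These rules have growth function $e^{o(n)}$, because $s\log p=o(n)$. By the Vapnik–Chervonenkis inequality, all their correctly classified sets have size at most $nq_*+o_p(n)$. The fraction of subsamples contained in such a set is at most $e^{-nb_*+o_p(n)}$ if $q<q_*$. It is zero with probability tending to one if $q>q_*$. A union bound over the splits completes the proof. ∎

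**Proof of Theorem 6.** The functions $\psi_{K_b,K_{b'}}$ are 1-Lipschitz, so they converge uniformly. By Lemma 9, $T(K_b)-\delta(K_b)$ is a martingale up to $o_p(\sqrt n)$. The predictable covariations, divided by $\alpha n$, converge to $2\int_0^1R_{\psi_{bb'}}^2$, which equals $\Xi_{bb'}$ by (5). Lemma 7(i) gives the Lyapunov condition for the martingale central limit theorem. ∎

**Lemma 7** *Let $g\sim N(0,I_n)$.*

*(i) $Ee^{c|\Delta(K,g)|}\le C$ for all $K$, with absolute constants.*

*(ii) Uniformly as $\delta(K)\to\infty$,*

$$
E\{\Delta(K,g)-\|u_K\|^2+(g^Tu_K)^2\}^2\to0.
$$

**Proof.** Write $\delta=\delta(K)$ and $F(z)=\|\Pi_Kz\|$, with $z$ independent of $g$. Put

$$
D=F(z)^2-\min_tF(z+tg)^2\ge0.
$$

By (4), $\Delta(K,g)=ED-E_zD$. Let $z_\phi=z\cos\phi+g\sin\phi$. For every $\phi$, the pair $(z_\phi,\dot z_\phi)$ has the same law as $(z,g)$.

(i) Since $F$ is 1-Lipschitz, the derivative of $\phi\mapsto F(z_\phi)$ has $r$th absolute moment at most $r^{r/2}$ for $r\ge2$. Define

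$$
A=\sup_{0<|\phi|<\pi/2}\frac{|F(z_\phi)-F(z)|}{|\sin\phi|}.
$$

This is at most a constant times the Hardy–Littlewood maximal function of that derivative at zero. The maximal operator on the circle is bounded on $L^r$ uniformly in $r\ge2$. By stationarity in $\phi$, $EA^r\le(C\sqrt r)^r$, and hence $Ee^{cA^2}\le C$.

Homogeneity of $F$ and the Cauchy–Schwarz inequality give

$$
F(z)\le F(z+g\tan\phi)\cos\phi+A|\sin\phi|\le\{F(z+g\tan\phi)^2+A^2\}^{1/2}.
$$

Thus $D\le A^2$, and Jensen's inequality proves (i).

(ii) The function $Q(\phi)=F(z_\phi)^2$ has a Lipschitz derivative. We have $Q'(0)=2g^T\Pi_Kz$ and, almost everywhere,

$$
Q''(\phi)=2\{\dot z_\phi^TJ(z_\phi)\dot z_\phi-\|\Pi_Kz_\phi\|^2\}.
$$

By (F1), given the face, the expression in braces is a difference of independent chi-squares with $\operatorname{tr}J$ degrees of freedom. Hence $EQ''(\phi)^2=16\delta$. The Poincaré inequality gives $\operatorname{Var}Q(0)\le4\delta$, so $Q(0)/\delta\to1$ in probability.

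Put $W=g^T\Pi_Kz/\sqrt\delta$ and $t=v/\sqrt\delta$, with $v$ fixed. Taylor's formula gives

$$
F(z+tg)^2-F(z)^2=(1+t^2)Q(\arctan t)-Q(0)=v^2+2vW+o_p(1).
$$

The left side is convex in $v$, so the approximation is uniform on compact sets. Since $W$ is tight, minimizing gives $D=W^2+o_p(1)$. Both $D$ and $W^2$ have bounded fourth moments, so $D-W^2\to0$ in $L^2$.

Finally, $E_zW^2=(g^Tu_K)^2+g^T\Lambda g$, where $\Lambda=\operatorname{Cov}(\Pi_Kz)/\delta$. This matrix has trace $1-\|u_K\|^2$, and operator norm at most $1/\delta$ by the Poincaré inequality. Thus $\operatorname{Var}(g^T\Lambda g)\le2/\delta$, which proves (ii). ∎

Call $(K,K')$ *$\eta$-close to $(\alpha,\psi)$* if $|\delta(K)/n-\alpha|$, $|\delta(K')/n-\alpha|$ and $\|\psi_{K,K'}-\psi\|_\infty$ are all at most $\eta$. The case $K=K'$ is allowed.

**Lemma 8** *Fix $\alpha>0$, a 1-Lipschitz $\psi:[-1,1]\to[-1,1]$ and $\epsilon>0$. There are $\eta,c>0$ such that the following holds for large $n$. Let $(K,K')$ be $\eta$-close to $(\alpha,\psi)$, let $t=k/(\alpha n)\in[\epsilon,1-\epsilon]$, and cut both cones by the same $k$ Gaussian hyperplanes. With probability at least $1-e^{-cn}$, both sections have statistical dimension at least $cn$, and*

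$$
|\langle u_{K^{(k)}},u_{K'^{(k)}}\rangle-R_\psi(t)|\le\epsilon.
$$

**Proof.** Let $G=(g_1,\dots,g_k)$, and let $z,z'$ be standard Gaussian vectors independent of each other and of $G$. Put $\lambda=\Pi_{K^{(k)}}z$ and $\lambda'=\Pi_{K'^{(k)}}z'$.

*Step 1: stability.* Call $G$ *$c_0$-good* if $\|\Pi_KGw\|$ and $\|\Pi_{K'}Gw\|$ are at least $c_0\sqrt n\|w\|$ for all $w$. By (F4) and Gaussian concentration, $G$ is $2c_0$-good with probability tending to one, for small $\eta$ and some $c_0=c_0(\alpha,\epsilon)>0$.

For $c_0$-good $G$, the minimizer in (4) satisfies $\|\Pi_KGw\|\le2\|z\|$, and so $\|w\|\le2\|z\|/(c_0\sqrt n)$. Let $\tilde\lambda=\Pi_K(z+G\tilde w+r)$ for arbitrary $\tilde w$ and $r$. Firm nonexpansiveness of $\Pi_K$ gives

$$
\|\lambda-\tilde\lambda\|^2\le\langle\lambda-\tilde\lambda,\,G(w-\tilde w)-r\rangle.
$$

Since $G^T\lambda=0$, it follows that

$$
\|\lambda-\tilde\lambda\|^2\le2\|G^T\tilde\lambda\|\,\|w-\tilde w\|+\|r\|^2. \tag{11}
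$$

*Step 2: limits in probability.* Consider a sequence with $\eta\to0$ and $k/(\alpha n)\to t\in(0,1)$. Passing to a subsequence, we may assume that $\psi_{K,K}$ and $\psi_{K',K'}$ also converge uniformly.

We use the following form of Theorem 1 of Berthier et al. (2020). Let $A=G/\sqrt n$. Let $e_l:\mathbb R^k\to\mathbb R^k$ and $f_l:\mathbb R^n\to\mathbb R^n$ be deterministic and Lipschitz uniformly in $n$, with $e_0$ constant and $f_{-1}=0$. Assume that $n^{-1}E\langle e_l(W),e_{l'}(W')\rangle$ and its analogue for $f$ have finite limits whenever the arguments have i.i.d. centered Gaussian coordinate pairs. Define centered Gaussian vectors $Z^l\in\mathbb R^n$ and $W^l\in\mathbb R^k$, i.i.d. across coordinates, by

$$
\begin{aligned}
\operatorname{Cov}(Z^l_1,Z^{l'}_1)&=\lim n^{-1}E\langle e_l(W^l),e_{l'}(W^{l'})\rangle,\\
\operatorname{Cov}(W^{l+1}_1,W^{l'+1}_1)&=\lim n^{-1}E\langle f_l(Z^l),f_{l'}(Z^{l'})\rangle,
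\end{aligned}
$$

and assume their variances are positive. Iterate

$$
v^l=Ae_l(\zeta^l)-b_lf_{l-1}(v^{l-1}),\qquad \zeta^{l+1}=A^Tf_l(v^l)-d_le_l(\zeta^l),
$$

where $b_l=n^{-1}E\operatorname{div}e_l(W^l)$ and $d_l=n^{-1}E\operatorname{div}f_l(Z^l)$. Then normalized inner products among finitely many of the vectors $e^l=e_l(\zeta^l)$, or $f^l=f_l(v^l)$, converge in probability to their Gaussian counterparts.

Take $f_l(v)=\Pi_K(z+v)$, take $e_l(\zeta)=-\zeta/\alpha$ for $l\ge1$, and let $\|e_0\|^2=nt/(1-t)$. After finitely many steps, restart with an orthogonal constant vector of the same length, and run the iteration with $(K',z')$. A constant map has $b_l=0$, so the two runs form one iteration of the stated type.

We apply the theorem conditionally on $(z,z')$. By Gaussian concentration and the Borel–Cantelli lemma, its limits exist almost surely and equal those obtained by averaging over $(z,z')$. The same holds for $d_l$, after Gaussian integration by parts. Homogeneity of the projections and (F1) give, in either run,

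$$
\operatorname{Var}Z_1^l=\frac t{1-t},\qquad \frac{\|f^l\|^2}{n}\to\frac{\alpha}{1-t},\qquad d_l\to\alpha,\qquad b_l\to-t\quad(l\ge1).
$$

Let $\chi_l=E(Z_1^{l+1}-Z_1^l)^2=\lim\|e^{l+1}-e^l\|^2/n$. Since $1-\psi_{K,K}(\rho)\le1-\rho$, we have $\lim\|f^{l+1}-f^l\|^2/n\le\alpha\chi_l$. Hence $\chi_{l+1}\le t\chi_l$.

The identity $\Pi_K(v-t\Pi_Kv)=(1-t)\Pi_Kv$ and the recursion give

$$
(1-t)f^l=\Pi_K\{z+Ae^l+t(f^{l-1}-f^l)+o_p(\sqrt n)\},
$$

$$
A^Tf^l=\alpha(e^l-e^{l+1})+o_p(\sqrt n).
$$

By (11), $\|\lambda-(1-t)f^l\|^2\le Cnt^{(l-1)/2}$ with probability tending to one. The same bound holds in the second run, whose quantities we mark with primes.

Let $\rho_l$ be the correlation of $z_1+Z_1^l$ and $z_1'+Z_1'^l$. The covariance recursion reads $\rho_{l+1}=t\psi(\rho_l)$, so $\rho_l\to tR_\psi(t)$. Moreover, $\langle f^l,f'^l\rangle/n\to\alpha\psi(\rho_l)/(1-t)$. Letting $l\to\infty$ after $n\to\infty$ shows that

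$$
\|\lambda\|^2/n\to\alpha(1-t),\qquad \langle\lambda,\lambda'\rangle/n\to\alpha(1-t)R_\psi(t).
$$

These limits hold in $L^1$, because $\|\lambda\|\le\|z\|$ and $\|\lambda'\|\le\|z'\|$. Averaging over $z,z'$ given $G$, we obtain in probability

$$
\frac{\delta(K^{(k)})}n,\ \frac{\delta(K'^{(k)})}n\to\alpha(1-t),\qquad 
\frac{\langle E_z\lambda,E_{z'}\lambda'\rangle}n\to\alpha(1-t)R_\psi(t). \tag{12}
$$

*Step 3: exponential probability.* Fix $\epsilon'>0$. Let $\mathcal A$ be the set of $2c_0$-good matrices for which the three quantities in (12) are within $\epsilon'$ of their limits. By Step 2 and a subsequence argument, $P(G\in\mathcal A)\ge1/2$ for small $\eta$ and large $n$, uniformly over the cones and $k$.

By Gaussian isoperimetry, with probability at least $1-e^{-\varrho^2n/2}$, $G$ is within Frobenius distance $\varrho\sqrt n$ of some $\tilde G\in\mathcal A$. If $\varrho\le c_0$, then $G$ is $c_0$-good. Apply (11) to the solution $(\tilde\lambda,\tilde w)$ for $\tilde G$, with $r=(\tilde G-G)\tilde w$ and $G^T\tilde\lambda=(G-\tilde G)^T\tilde\lambda$. This gives $\|\lambda-\tilde\lambda\|^2\le C\varrho\|z\|^2$ for every $z$, and likewise for $\lambda'$.

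The quantities in (12) therefore change by at most $C\sqrt\varrho$. Taking $\epsilon'$ and $\varrho$ small proves the lemma. ∎

**Lemma 9** *(i) For every $K\subset\mathbb R^n$,*

$$
T(K)=\delta(K)+\sum_{k\le n}\Delta_k(K)+r,\qquad P(|r|>u)\le Ce^{-cu}\quad(u\ge n^{1/3}).
$$

*All partial sums of the $\Delta_k(K)$ are at most $2n$ in absolute value.*

*(ii) The conditional covariances $E\{\Delta_k(K)\Delta_k(K')\mid g_1,\dots,g_{k-1}\}$ are uniformly bounded. Given $\alpha,\psi,\epsilon$ as in Lemma 8, there are $\eta,c>0$ with the following property for large $n$. For $k$ outside a fixed set of at most $\epsilon n$ indices, and every pair $\eta$-close to $(\alpha,\psi)$, this covariance is within $\epsilon$ of $2R_\psi(k/(\alpha n))^2$ with probability at least $1-e^{-cn}$.*

**Proof.** (i) By (F2),

$$
\delta(K)+\sum_{l\le k}\Delta_l(K)=\delta(K^{(k)})+\sum_{0\le l<k}\{1-v_0(K^{(l)})\}\in[0,2n].
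$$

Since $K^{(n)}=\{0\}$ almost surely, $r=\sum_{0\le l<T(K)}v_0(K^{(l)})$. Gaussian concentration of $\|\Pi_Kz\|$ gives $v_0(K)\le e^{-\{\delta(K)-1\}/2}$.

Stop at the first $l$ with $\delta(K^{(l)})\le u/4$. For large $n$, the earlier terms sum to at most $u/4$. By (F3), the number of remaining terms exceeds $3u/4$ with probability at most $Ce^{-cu}$.

(ii) Boundedness follows from Lemma 7(i). Discard the indices for which $k/(\alpha n)$ is close to $0$ or $1$. For the remaining indices below $\alpha n$, combine Lemmas 7(ii) and 8 with the identity

$$
\operatorname{Cov}\{(g^Tu)^2,(g^Tu')^2\}=2\langle u,u'\rangle^2.
$$

For those above $\alpha n$, (F3) shows that both sections are already $\{0\}$, except with exponentially small probability. ∎

We say that a sequence *converges exponentially* if each fixed deviation from its limit has probability at most $e^{-cn}$ for some $c>0$ and all large $n$.

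**Lemma 10** *Realize $a_1,a_2,\dots$ as one i.i.d. sequence. The following hold conditionally on almost every realization, with $I,I'$ independent uniform $m$-subsets.*

*(i) The averages $n^{-1}\sum_{i\le n}e^{\|a_i\|^2/4}$ are bounded. If $f$ is almost everywhere continuous and polynomially bounded, its average over a uniform subset converges exponentially to $Ef(a)$, uniformly over subset sizes at least $\min(m,n-m)$. Also, $m^{-1}\sum_{i\in I\cap I'}f(a_i)$ converges exponentially to $qEf(a)$.*

*(ii) The remainder $r_I=\sum_{i\in I}\varphi(a_i)-\delta(K_I)$ is nonnegative, and $P(r_I>u)\le Ce^{-cu}$ for $n^{1/3}\le u\le n$.*

*(iii) Exponentially, $\delta(K_I)/m\to h$, and $\psi_{K_I,K_I}\to\psi_*$ and $\psi_{K_I,K_{I'}}\to q\psi_*$ in supremum norm.*

**Proof.** (i) The strong law gives the moment bound and weak convergence of the empirical distribution. The moment bound lets us truncate $f$ with uniformly small error. Hoeffding's (1963) inequality for sampling without replacement then applies. For the intersection, condition on $I$ and apply the inequality to the values $f(a_i)1\{i\in I\}$.

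(ii) Let $V_i=t_*^Ta_i$ and $\ell(t)=\sum_{i\in I}(z_i-t^Ta_i)_+^2$. By (4),

$$
r_I=E_z\{\ell(t_*)-\min\ell\}\ge0.
$$

For $\|v\|\le1$, the summands with $z_i-V_i\ge\|a_i\|$ are exactly quadratic at $t_*+v$, and the other summands are convex. Thus

$$
\ell(t_*+v)\ge\ell(t_*)+v^T\nabla\ell(t_*)+\sum_{i\in I}(v^Ta_i)^2\,1\{z_i-V_i\ge\|a_i\|,\ \|a_i\|\le2\}.
$$

By (i) and Hoeffding's inequality, the last sum is at least $c_1n\|v\|^2$ for all $v$, except with exponentially small probability over $(I,z)$.

The gradient is $C\sqrt n$-Lipschitz in $z$. Its mean given $I$ is $\sum_{i\in I}\mu(a_i)$, where $\mu(a)=-2aE_\xi(\xi-t_*^Ta)_+$. Optimality of $t_*$ gives $E\mu(a)=0$. Hence $\|\nabla\ell(t_*)\|<c_1n$, except with exponentially small probability.

When both bounds hold, convexity places the minimizer within distance one of $t_*$, and

$$
\ell(t_*)-\min\ell\le\frac{\|\nabla\ell(t_*)\|^2}{4c_1n}.
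$$

Since $E_z\ell(t_*)^2\le Cn^2$, the Markov and Cauchy–Schwarz inequalities control the contribution of the exceptional event. Outside a set of subsets $I$ of exponentially small probability,

$$
r_I\le C+\frac Cn\Big\|\sum_{i\in I}\mu(a_i)\Big\|^2.
$$

Almost surely, $\|\sum_{i\le n}\mu(a_i)\|=o(n^{2/3})$. Also $\|\mu(a)\|\le C(1+\|a\|^2)$, so the empirical distribution of $\mu(a_i)$ has a bounded exponential moment. Bernstein's inequality remains valid without replacement by Theorem 4 of Hoeffding (1963), and it gives (ii).

(iii) The first claim follows from (i) and (ii). For the others, sum the scalar inequality

$$
u_+^2\ge v_+^2+2v_+(u-v)+(u_+-v_+)^2
$$

over $i\in I$, with $u=z_i-V_i$ and $v=z_i-\hat t^Ta_i$, where $\hat t$ minimizes $\ell$. The linear terms sum to zero, so

$$
E_z\big\|\Pi_{K_I}z-\big((z_i-V_i)_+1\{i\in I\}\big)_{i\le n}\big\|^2\le r_I.
$$

Consequently, when $z,z'$ have correlation $\rho$,

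$$
E\langle\Pi_{K_I}z,\Pi_{K_{I'}}z'\rangle=\sum_{i\in I\cap I'}E_{\xi,\xi'}(\xi-V_i)_+(\xi'-V_i)_++O\big(\sqrt{n(r_I+r_{I'})}\big).
$$

The same identity holds with $I'$ replaced by $I$. Parts (i) and (ii) give exponential convergence for each $\rho$. The convergence is uniform because the functions $\psi_{K,K'}$ are 1-Lipschitz. ∎
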